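# A Lower Bound for Reducing Frank's Greedy Algorithm to the Monge Algorithm on Pseudolattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faigle and Peis solve submodular linear programs on pseudolattices by a Monge and a greedy algorithm. They leave open how their method is related to Frank's greedy algorithm for supermodular covering programs. We construct a pseudolattice on $n$ ground elements that satisfies all of their axioms, together with an increasing supermodular function, such that the covering program passes through $2^{\Omega(n)}$ optimal solutions as a single weight varies. Consequently, solving it by $R\le n/\log^2 n$ adaptive rounds of Monge calls with affinely computed weights requires $2^{\Omega(\sqrt{n/R})}$ ground elements in some round. For integer weights with $O(n)$ bits, this is best possible up to the constant in the exponent. In the other direction, the programs of Faigle and Peis reduce to one call of Frank's algorithm on at most $2n$ elements.

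## 1 Introduction

Many linear programs with exponentially many constraints can be solved in two greedy passes. The first builds a dual solution supported on a chain, and the second makes the constraints of that chain tight. The prototype is the polymatroid algorithm of Edmonds [3]. Its generalizations look much alike, and it is natural to ask whether they differ in power.

Two of them belong to the framework of lattice polyhedra [15]. Frank [8] solves covering programs with a monotone supermodular right-hand side. Faigle and Peis [5], building on Dietrich and Hoffman [2], solve submodular programs on pseudolattices with a modular set representation, and prove that these pseudolattices are distributive lattices. In their final section, they remark that they know no way of obtaining either algorithm from the other. Their later paper [6] extends two-phase greedy algorithms to larger classes of packing and covering programs. Reductions of related models to submodular flows are given in [9, 10]. We know of no earlier lower bound separating the two algorithms.

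In this note, we show that the Monge algorithm of [5] cannot be made to do the work of Frank's algorithm at moderate cost, even on the pseudolattices of [5]. A reduction may call the Monge algorithm on arbitrary auxiliary pseudolattices, with weights that depend affinely on the given ones, and it may branch freely on the results. For an explicit instance with $n$ variables and for $R\le n/\log^2 n$ rounds, the least possible number of auxiliary variables per round is $2^{\Theta(\sqrt{n/R})}$, where the weights are integers with $O(n)$ bits (Theorem 5.1). On pseudolattices of the same type, the first phase of Frank's algorithm is **P**-complete (Theorem 4.2), whereas the Monge solution comes from a longest path computation. The opposite reduction does exist and at most doubles the ground set (Theorem 6.1).

The direction of monotonicity needs a comment. Frank's theorem is stated for decreasing functions. It does not use the axiom (C2) of [5], so reversing the order makes it available for increasing functions as well. Our instances are increasing in the orientation in which (C2) holds, and their meet operation differs from the infimum. Both features are needed: if the function is decreasing in that orientation, or if the meet is the infimum, two rounds of polynomial size suffice (Proposition 6.1).

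Counting parametric optima in order to prove lower bounds is an idea of Mulmuley [18] (see also [16]). We use Gusfield's upper bound for parametric paths [14], and our matching reduction adapts the graphs of Carstensen [1] and of Mulmuley and Shah [19] (see [11] for an account of both). General linear programs with exponentially many parametric optima are well known [20, 12]. The new ingredient is a construction that produces this behavior within the axioms of [5].

## 2 Pseudolattices and Ideals

A *pseudolattice* is a finite ordered set $L$ with operations satisfying $a\wedge b\le a,b\le a\vee b$. As in [5], we always assume that $L$ comes with a map $\chi:L\to 2^U$ whose values cover the finite set $U$ and that satisfies

- (C0) $\chi$ is injective;
- (C1) $a\le b\le c$ implies $\chi(a)\cap\chi(c)\subseteq\chi(b)$;
- (C2) $\chi(a)\subseteq\chi(b)$ implies $a\le b$.

We also assume that $\chi$ is *modular*, *i.e.*, the incidence vectors satisfy $\chi(a\wedge b)+\chi(a\vee b)=\chi(a)+\chi(b)$. Writing $x(a)=\sum_{u\in\chi(a)}x_u$, we consider the programs

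$$
\begin{array}{ll}
(\mathrm P) & \max\{c^Tx \mid x(a)\le r(a)\text{ for all }a\in L\},\\
(\mathrm P^+) & \max\{c^Tx \mid x\ge0,\ x(a)\le r(a)\text{ for all }a\in L\},\\
(\mathrm Q^+) & \min\{c^Tx \mid x\ge0,\ x(a)\ge p(a)\text{ for all }a\in L\}.
\end{array}
$$

Here $r$ is submodular with respect to $\wedge$ and $\vee$, and in $(\mathrm P^+)$ it is also nonnegative and increasing. In $(\mathrm Q^+)$, we have $c\ge0$, and $p$ is supermodular, nonnegative and monotone. All programs are assumed to be feasible. Logarithms are binary.

**Theorem 2.1** ([5, Theorems 2.1, 2.2, 5.2 and Proposition 4.1]) *$L$ is a distributive lattice and $a\vee b=\sup(a,b)$. The Monge and greedy algorithms solve $(\mathrm P)$ and $(\mathrm P^+)$ whenever an optimum exists. The greedy vector is integral if $r$ is.*

We identify $L$ with the lattice of ideals of its ordered set $P$ of join-irreducibles. Then $a\vee b=a\cup b$, but $a\wedge b$ may be smaller than $a\cap b$. We write ${\downarrow}q$ and ${\uparrow}q$ for the ideal and the filter generated by $q\in P$.

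Except in Proposition 6.1, we assume that the least element of $L$ is represented by $\emptyset$ and has $r$-value $0$. This is achieved by adjoining a new least element or by lowering the value of the old one. Neither step affects the hypotheses or the feasible region.

**Lemma 2.1** *For each $u\in U$, there are $q_u\in P$ and a filter $K_u\subseteq\{q\in P\mid q>q_u\}$ such that*
$$u\in\chi(a)\iff q_u\in a\ \text{ and }\ K_u\cap a=\emptyset .$$
*If $q$ is maximal in $a$, then $\chi(a)\setminus\chi(a\setminus q)=U_q:=\{u\mid q_u=q\}$. Each $U_q$ is nonempty, and so $|P|\le|U|$.*

*Proof.* By modularity, $\{a\mid u\in\chi(a)\}$ and its complement are both closed under $\wedge$ and $\vee$. By (C1), the first set is therefore an interval $[\alpha_u,\beta_u]$. Moreover, $\alpha_u$ is not the supremum of two smaller elements, so $\alpha_u={\downarrow}q_u$ for some $q_u$. Put $K_u=P\setminus\beta_u$.

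Let $q\in K_u$ and $a={\downarrow}q$. Then $u\notin\chi(a\vee\alpha_u)$, and modularity gives $u\in\chi(a\wedge\alpha_u)$. Hence $q\ge q_u$, and equality is excluded by $q_u\in\beta_u$. The formula for $\chi(a)\setminus\chi(a\setminus q)$ follows, and this set is nonempty by (C2). ◇

Our examples come from the antichain model of [4, 17]. Let $\prec$ be an order on $U$. For ideals $I,J$ of $(U,\prec)$, let $\chi(I)$ be the set of maximal elements of $I$, put $I\vee J=I\cup J$, and let $I\wedge J$ be the ideal generated by
$$(\chi(I)\cup\chi(J))\cap I\cap J. \tag{1}$$
Families closed under these operations also underlie the relative poset polytopes of Feigin and Makhlin [7].

**Lemma 2.2** *Let a family of ideals, ordered by inclusion, be closed under these operations. Then $\chi$ is modular on it and satisfies (C0)–(C2).*

*Proof.* (C0)–(C2) are immediate. The elements of (1) are maximal in $I\cap J$, so (1) equals $\chi(I\wedge J)$. An element of $\chi(I)\cap\chi(J)$ lies in both $\chi(I\wedge J)$ and $\chi(I\vee J)$, and an element outside $\chi(I)\cup\chi(J)$ lies in neither. An element of $\chi(I)\setminus\chi(J)$ lies only in the first if it belongs to $J$, and only in the second otherwise. ◇

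## 3 The Monge Algorithm and Longest Paths

We recall the Monge algorithm of [5] for weights $w\in\mathbb R^U$, in the notation of Lemma 2.1. It starts with $m=P$ and repeats the following steps until $m=\emptyset$.

- Choose a maximal element $q$ of $m$ for which the largest current weight in $U_q$ is smallest. Let $w^*$ be that weight and $u^*\in U_q$ an element attaining it. The iteration is *active* if $w^*\ge0$.
- Put $y_m=\max\{0,w^*\}$, subtract $y_m$ from the weights in $\chi(m)$, and delete $q$ from $m$.

Ties are broken by fixed linear orders on $P$ and $U$. The *outcome* of a run records the pairs $(q,u^*)$, the active iterations, and the dual constraints that $y$ satisfies with equality. The greedy vector is obtained by making the active $m$ tight, using only their elements $u^*$. Thus, for a given outcome, the greedy vector is constant and $y$ is linear in $w$.

Define an acyclic digraph on $P\cup U$ and a source $s$ by the arcs

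- $z\to u$ of length $w_u$, for $u\in U$ and $z\in K_u\cup\{s\}$;
- $z\to q$ of length $0$, for $q\in P$ and $z\in U_q\cup\{q'\mid q'>q\}\cup\{s\}$.

Let $\ell(z)$ be the length of a longest path from $s$ to $z$.

**Lemma 3.1** *When $q$ is deleted, the values $y_m$ assigned so far add up to $\ell(q)$. The outcome is determined by the signs of the differences $\ell(z)-\ell(z')$.*

*Proof.* Let $T(q)$ denote the sum in question, and put
$$T(u)=w_u+\max(\{0\}\cup\{T(q)\mid q\in K_u\}),\qquad e(q)=\max_{u\in U_q}T(u).$$
Consider an iteration that starts with the sum $S$, and let $q$ be maximal in $m$. An element $u\in U_q$ has belonged to $\chi(m)$ ever since the last element of $K_u$ was deleted, so its current weight is $T(u)-S$. The algorithm therefore chooses $q$ with the least $e(q)$ and replaces $S$ by $\max\{S,e(q)\}$.

An element $q$ becomes maximal when the sum is $S_0=\max(\{0\}\cup\{T(q')\mid q'>q\})$. From then until its deletion, only elements $q''$ with $e(q'')\le e(q)$ are chosen. Hence $T(q)=\max\{S_0,e(q)\}$. So $T$ obeys the recursion for longest paths, and $T=\ell$.

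Every decision of the algorithm thus compares two values of $\ell$. Finally, the dual constraint of $u$ is tight exactly if $\ell(u)=\ell(q_u)$. ◇

The next count rests on Gusfield's halving argument [14], which we include.

**Proposition 3.1** *Consider several runs of the Monge algorithm on ground sets of total size at most $N\ge1$, with weights that are affine functions of $\lambda\in\mathbb R$. Put $\nu=2N+1$. As $\lambda$ varies, the number of joint outcomes is at most*
$$\nu^3(2\nu)^{\lceil\log\nu\rceil}.$$
*If all slopes are integers of absolute value at most $C\ge1$, it is at most $C\nu^4$.*

*Proof.* Identify the sources of the digraphs. This leaves at most $\nu$ nodes. The greatest length of a path with at most $2^h$ arcs between two given nodes is a convex piecewise linear function of $\lambda$. Let $B_h$ be the largest number of pieces of such a function. Then $B_0=1$.

Splitting a path in the middle writes the function for $h$ as the maximum of at most $\nu$ sums of two functions for $h-1$. Hence $B_h\le2\nu B_{h-1}$, and each $\ell(z)$ has at most $B=(2\nu)^{\lceil\log\nu\rceil}$ pieces. In the integral case, its slopes are integers in $[-NC,NC]$, and we may take $B=C\nu$.

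The breakpoints of all the $\ell(z)$ cut the line into at most $\nu B$ open intervals and $\nu B$ points. Within an open interval, the signs of the differences change at no more than $\binom\nu2$ points. So there are at most $\nu B(\nu^2-\nu+2)\le\nu^3B$ sign patterns, and Lemma 3.1 applies. ◇

## 4 Supermodular Programs on Layered Digraphs

The recursion of Lemma 3.1 involves only maxima. We now show that $(\mathrm Q^+)$ can alternate between maxima and minima.

Let $G=(V,A)$ be a digraph with nonempty layers $V_1,\dots,V_k$, in which every arc leads from one layer to the next. Order $U=V\cup A$ as follows:

- a vertex lies below all vertices of earlier layers;
- an arc lies below its tail and below all vertices above its tail.

There are no other relations. Let $L(G)$ consist of those ideals that contain, with every vertex, all arcs entering it. Note that an arc does *not* lie below its head, so that both can belong to $\chi(I)$.

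**Lemma 4.1** *$L(G)$ is closed under $\vee$ and $\wedge$. Hence it is a pseudolattice with a modular representation satisfying (C0)–(C2).*

*Proof.* Closure under union is clear. Let $I,J\in L(G)$ and $H=I\wedge J$, and let $e=(v,v')$ be an arc with $v'\in H$. Since $v'\in I\cap J$, we have $e\in I\cap J$. If $e$ is maximal in $I$ or in $J$, then $e\in H$ by (1).

Otherwise $v\in I\cap J$. Choose $g$ in the set (1) with $g\succeq v'$, say $g\in\chi(I)$. Then $g$ is a vertex. Since $v\in I$ and $g$ is maximal in $I$, the layer of $g$ is not later than that of $v$. If it is earlier, then $v\prec g$. If it is the same, then $v$ is maximal in $I$ as well and belongs to (1). In both cases $v\in H$, and therefore $e\in H$.

The ideals $A$ and $A\cup V_i\cup\dots\cup V_k$ show that the sets $\chi(I)$ cover $U$. Now apply Lemma 2.2. ◇

On $L(G)$, we use the nonnegative increasing function
$$p(I)=2^{|I|}-1 .$$
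If $I$ and $J$ are incomparable, then $2^{|I\cup J|}\ge2^{|I|}+2^{|J|}$, and so
$$p(I\wedge J)+p(I\vee J)>p(I)+p(J). \tag{2}$$
Thus $p$ is supermodular. Together with modularity, (2) also shows that *the tight constraints $x(I)=p(I)$ of a feasible vector form a chain*. The dual of $(\mathrm Q^+)$ is
$$\max_{y\ge0}\ \sum_{I\neq\emptyset}p(I)y_I\quad\text{such that}\quad\sum_{\chi(I)\ni u}y_I\le c_u\quad\text{for all }u\in U. \tag{3}$$

Given $c\ge0$, put $t(v)=c_v$ for $v\in V_1$ and $t(e)=c_e+t(\text{tail of }e)$ for $e\in A$. For $v\in V_{i+1}$, put
$$t(v)=\min\Big\{c_v+\max_{v'\in V_i}t(v'),\ \min_{e\text{ enters }v}t(e)\Big\}, \tag{4}$$
where an empty minimum is $+\infty$. We call $c$ *staged* if $t(v')\le t(v)$ whenever $v'\in V_i$ and $v\in V_{i+1}$.

**Lemma 4.2** *If $c$ is staged, then (3) has a unique optimal solution. Its component $y_I$ is the length of the set of those $\sigma\ge0$ for which $\{u\mid t(u)>\sigma\}=I$.*

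*Proof.* The program (3) is feasible and bounded. Let $y$ be optimal. If its support contained incomparable $I$ and $J$, we could shift weight from them to $I\wedge J$ and $I\vee J$ and gain by (2). So the support is a chain.

Put $\tau(u)=\sum_{I\ni u}y_I$. Then $y$ arises from the level sets of $\tau$ in the way described. Its value is
$$\int_0^\infty p(\{u\mid\tau(u)>\sigma\})\,d\sigma ,$$
and the constraint of $u$ reads
$$\tau(u)-\max(\{0\}\cup\{\tau(v)\mid v\succ u\})\le c_u. \tag{5}$$
By the definition of $L(G)$, we have $\tau(v)\le\tau(u)$ if $v\succ u$, and $\tau(v)\le\tau(e)$ if $e$ enters $v$. Induction over the layers now gives $\tau\le t$.

On the other hand, because $c$ is staged, the level sets of $t$ belong to $L(G)$ and $t$ satisfies (5). So $t$ defines a feasible solution. As $p$ is strictly increasing, optimality forces $\tau=t$. ◇

### 4.1 Exponentially Many Optima

Let $G_k$ have the layers $V_i=\{v_i,v_i'\}$ for $i\le k$ and the arcs $(v_i,v_{i+1})$ and $(v'_i,v_{i+1})$ for $i<k$. The ground set of $L_k=L(G_k)$ has $n=4k-2$ elements.

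Let $\Lambda$ be the set of the $2^k$ odd integers $\lambda$ with $|\lambda|<2^k$. The vector $c(\lambda)$ gives weight $2^k$ to all elements, except that
$$c_{v_1'}=2^k+\lambda\qquad\text{and}\qquad c_{v'_{i+1}}=2^k-2^{k-i}\quad(1\le i<k).$$
All weights are positive integers below $2^{k+1}$.

**Theorem 4.1** *For distinct $\lambda,\mu\in\Lambda$, the supports of the optimal dual solutions for $c(\lambda)$ and $c(\mu)$ do not lie in a common chain. In particular, no vector is optimal in $(\mathrm Q^+)$ for both.*

*Proof.* Put $\delta_i=t(v_i')-t(v_i)$, so that $\delta_1=\lambda$. By (4),
$$t(v_{i+1})=2^k+\min_{V_i}t,\qquad t(v'_{i+1})=2^k-2^{k-i}+\max_{V_i}t .$$
Hence
$$\delta_{i+1}=|\delta_i|-2^{k-i}. \tag{6}$$
By induction, $\delta_i$ is odd and $|\delta_i|<2^{k-i+1}$. In particular $|\delta_i|<2^k$, which shows that $c(\lambda)$ is staged. Moreover, $\delta_k=\pm1$. Reading (6) backwards, we see that the signs of $\delta_1,\dots,\delta_k$ determine $\lambda$.

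So some $\delta_i$ has opposite signs for $\lambda$ and $\mu$. By Lemma 4.2, one support has a member containing $v_i'$ but not $v_i$, and the other has a member containing $v_i$ but not $v_i'$. These members are incomparable. By complementary slackness, a common optimal vector would be tight at both, which is impossible. ◇

### 4.2 Boolean Circuits

If $P$, the $q_u$, the $K_u$ and integer weights are given explicitly, Lemma 3.1 reduces the Monge solution to longest paths in an acyclic digraph. It can therefore be computed in **NC**. The same is not true of (3) unless **NC** = **P**.

**Theorem 4.2** *The following problem is **P**-complete. Given $G$, staged weights in $\{0,\dots,20\}$, a vertex $v$ and an integer $h$, decide whether the optimal solution of (3) satisfies $\sum_{I\ni v}y_I\ge h$.*

*Proof.* By Lemma 4.2, the sum equals $t(v)$, so the problem is in **P**. We reduce from the evaluation of monotone Boolean circuits, which is **P**-complete [13].

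Number the gates $1,\dots,g$ in topological order. For $i\le g+1$, let the layer $V_i$ contain a vertex $(i,j)$ for every input or gate $j$. Let $z_{ij}$ be the value of $j$ if $j$ is an input or one of the first $i-1$ gates, and $0$ otherwise. Let $o_{ij}=2$ if $j$ feeds gate $i$, and $o_{ij}=0$ otherwise. We arrange that
$$t(i,j)=10i+z_{ij}+o_{ij}. \tag{7}$$

For $i=1$, take these numbers as the weights. For the vertex $(i+1,j)$, distinguish three cases.

- If $j$ is not gate $i$, it has weight $20$ and receives an arc from $(i,j)$.
- If $j$ is gate $i$ and is an AND gate, it has weight $20$ and receives an arc from $(i,l)$ for each $l$ feeding $j$.
- If $j$ is gate $i$ and is an OR gate, it has weight $8+o_{i+1,j}$ and receives no arc.

An arc from $(i,l)$ to $(i+1,j)$ has weight $10+o_{i+1,j}-o_{il}$.

In the first two cases, the minimum in (4) is attained by an arc. In the third case, $\max_{V_i}t$ equals $10i+2$ plus the value of the gate. So (7) follows by induction, and the weights are staged. Take $v$ to be the copy of the output gate in the last layer and $h=10(g+1)+1$. The construction needs only logarithmic space. ◇

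## 5 Reductions to the Monge Algorithm

Fix the constraints of a program $(\mathrm Q^+)$ and a set $W$ of weight vectors. A *call* is a program of type $(\mathrm P)$ or $(\mathrm P^+)$, on any pseudolattice as in Section 2, whose weights are affine functions of $c$.

A *reduction with $R$ rounds of size $N$* is a rooted tree of depth at most $R$ with the following labels.

- Each inner node carries a list of calls whose ground sets have total size at most $N$. Its children correspond to the joint outcomes of the Monge algorithm on these calls.
- Each leaf carries an affine map $c\mapsto x$.

The reduction is *correct on $W$* if every $c\in W$ reaches a leaf that maps it to an optimal solution of $(\mathrm Q^+)$.

The tree need not be efficiently computable. Given the earlier outcomes, all earlier primal and dual solutions are affine in $c$, so later calls may use them. A call with one element tests an affine inequality, since its iteration is active exactly if the weight is nonnegative. Calls can also find longest paths.

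**Lemma 5.1** *Consider a layered digraph in which every arc lies on a path from the source to the sink. For positive arc lengths, a single call on the set of arcs finds a longest such path.*

*Proof.* Order the arcs by their succession along paths and apply Lemma 2.2 to all ideals. The function with $r(\emptyset)=0$ and $r(I)=1$ otherwise is submodular and increasing. The integral solutions of $(\mathrm P^+)$ are the incidence vectors of chains, and every chain extends to a source-sink path. Now use Theorem 2.1. ◇

Positivity can be arranged by adding the same quantity to all lengths, because all source-sink paths have equally many arcs. The next lemma is a version of the construction in [1, 19].

**Lemma 5.2** *Let $D$ and $\beta$ be positive integers and $b=2^D$. There is a call of size $2^{O(D)}$, with weights affine in $\lambda$, whose outcome determines $\lfloor\lambda/\beta\rfloor$ for all integers $0\le\lambda<\beta b^D$.*

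*Proof.* Put $\beta_j=\beta b^{D-j}$, $\rho_j=\lambda\bmod\beta_j$ and $d_j=\lfloor\rho_{j-1}/\beta_j\rfloor$. We must find the digits $d_1,\dots,d_D$.

For $\theta\in\mathbb R$, $\Gamma>0$ and an integer $\xi\ge0$, we construct a digraph $F_j(\theta,\Gamma,\xi)$ with $2^{j+1}-1$ layers of arcs. Its first layer has the nodes $0,\dots,\xi$, and its last layer has the nodes $0,\dots,\xi+(2^j-1)(b-1)$. It has the following property.

> For each $\lambda$, there are numbers $s$ and $H$ such that, for every $i\in\{0,\dots,\xi\}$, the longest path from $i$ to the last layer ends in $i+s$ and has length $\theta i\rho_j+H$. All other paths from $i$ to the last layer are shorter by at least $\Gamma$. The digits $d_1,\dots,d_j$ can be read from the longest path.

For $j=0$, take the arcs $i\to i$ of length $\theta i\lambda$. For $j>0$, put $\xi'=\xi+(2^{j-1}-1)(b-1)$ and $M=2(\Gamma+|\theta|\beta_j\xi'b)$, and concatenate

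1. the digraph $F_{j-1}(\theta-M,\Gamma',\xi)$;
2. the arcs $i'\to i'+d$ for $0\le d<b$, of length $-\theta\beta_ji'd-M\sum_{h=1}^d(h\beta_j-\tfrac12)$;
3. the digraph $F_{j-1}(M,\Gamma',\xi'+b-1)$.

Let $s_1,H_1$ and $s_3,H_3$ belong to the first and third parts. A path from $i$ that is longest within both of these parts and uses the step $d$ has length
$$\theta i\rho_{j-1}-\theta\beta_j(i+s_1)d+M\sum_{h=1}^d\big(\rho_{j-1}-h\beta_j+\tfrac12\big)+Ms_1\rho_{j-1}+H_1+H_3 .$$
The summands are at least $\frac12$ for $h\le d_j$ and at most $-\frac12$ for $h>d_j$. By the choice of $M$, the step $d=d_j$ beats all others by at least $\Gamma$. Since $\rho_{j-1}-\beta_jd_j=\rho_j$, the resulting length has the required form, and the path ends in $i+s_1+d_j+s_3$.

This path has length at least $H_1+H_3-E$, while a path that is not longest within one of the two parts has length at most $H_1+H_3+E-\Gamma'$. Here $E$ can be chosen independently of $\Gamma'$ and $\lambda$. A sufficiently large $\Gamma'$ completes the induction.

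Finally, attach a sink to $F_D(0,1,0)$. The result has $O(4^Db^2)$ arcs, and Lemma 5.1 applies. ◇

We can now prove our main result.

**Theorem 5.1** *Consider $(\mathrm Q^+)$ on $L_k$ with $p(I)=2^{|I|}-1$. Let $n=4k-2$ with $k\ge2$, and let $W=\{0,\dots,2^{k+1}-1\}^U$.*

1. *Every reduction with $R$ rounds of size $N$ that is correct on $W$ satisfies $R\log^2(2N+1)=\Omega(n)$.*
2. *If, in addition, the weights of all calls have integer coefficients of absolute value at most $C\ge1$ in their linear parts, then $R\log(C(2N+1)^4)\ge k-1$.*
3. *For every $R\ge1$, there is a reduction with $R$ rounds of size $n\,2^{O(\lceil\sqrt{n/R}\,\rceil)}$ that is correct on $W$.*

*For $1\le R\le n/\log^2n$, the least possible size is therefore $2^{\Theta(\sqrt{n/R})}$.*

*Proof.* We claim that at most two of the vectors $c(\lambda)$, $\lambda\in\Lambda$, reach the same leaf. Suppose that $\lambda_1<\lambda_2<\lambda_3$ do. The output $x(\lambda)$ of the leaf is affine in $\lambda$ and feasible at all three values. So every constraint that is tight at $\lambda_2$ is also tight at $\lambda_1$. Then $x(\lambda_1)$ is tight on the dual supports for both $\lambda_1$ and $\lambda_2$. As the tight constraints form a chain, this contradicts Theorem 4.1.

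Hence at least $2^{k-1}$ leaves are reached. By Proposition 3.1, the vectors $c(\lambda)$ reach at most $\nu^3(2\nu)^{\lceil\log\nu\rceil}$ children of any node, where $\nu=2N+1$. Thus
$$k-1\le R\,\big(3\log\nu+\lceil\log\nu\rceil\log(2\nu)\big),$$
which is the first assertion. Since $\lambda$ enters only one component of $c(\lambda)$, and with coefficient $1$, the second assertion follows from the second bound of Proposition 3.1.

For the third, put $D=\lceil\sqrt{(k+1)/R}\,\rceil$ and write the weights with $RD^2$ bits. By Lemma 5.2, one round of size $n2^{O(D)}$ finds the leading $D^2$ bits of every $c_u$. Subtract their contribution and continue. After $R$ rounds, $c$ is known, and the leaf can carry an optimal solution. ◇

The last argument works for every program with $n$ integer weights of $O(n)$ bits. So no other instance with such weights gives a better exponent in this model.

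**Corollary 5.1** *Suppose that the feasible region of the program in Theorem 5.1 equals $\psi(F)+\mathbb R^U_+$, where $\psi$ is affine and $F$ is a face of the feasible region of a program $(\mathrm P)$ or $(\mathrm P^+)$ with $N$ variables. Then $N\ge2^{\Omega(\sqrt n)}$. If $\psi$ is a coordinate projection, then $N\ge2^{\Omega(n)}$.*

*Proof.* Let $F$ be the set of maximizers of the weight vector $z$, and let $\Psi$ be the linear part of $\psi$. For sufficiently large $M$ and all $c\in W$, the weights $Mz-\Psi^Tc$ have an optimum, and every optimal solution lies in $F$ and minimizes $c^T\psi$ there. Applying $\psi$ to the greedy vector gives a reduction with one round. ◇

## 6 Reductions of Polynomial Size

We first show that the two features of $L_k$ mentioned in the Introduction are needed.

For increasing $p$, Frank's algorithm [8] maintains a set $Z\subseteq U$, which is initially empty. It takes the greatest $m\in L$ with $\chi(m)\cap Z=\emptyset$, raises $y_m$ until the dual constraint of some $u\in\chi(m)$ is tight, and adds $u$ to $Z$. It stops when there is no such $m$ or when $p(m)=0$. The vector supported on $Z$ that makes the chosen elements $m$ tight is optimal. This result does not require (C2).

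**Proposition 6.1** *Suppose that $p$ is decreasing, or that $a\wedge b=\inf(a,b)$ for all $a,b\in L$. Then $(\mathrm Q^+)$ has a reduction with two rounds of size polynomial in $|U|$ that is correct for all $c\ge0$.*

*Proof.* If $p$ is decreasing, reverse the order and exchange $\wedge$ and $\vee$. By Theorem 2.1, we are then in the following situation in both cases: $p$ is increasing, $L$ is the lattice of ideals of some $P$ with $|P|\le|U|$, and $\wedge$ is intersection.

As in Lemma 2.1, each $u$ occurs on an interval $[\alpha_u,\beta_u]$ whose complement is closed under $\wedge$. So either $\beta_u=P\setminus{\uparrow}h_u$ for some $h_u\in P$, or $\beta_u=P$. In the latter case, we let $h_u$ be a source $s$.

Let $m$ be the current element of Frank's algorithm. By (C1), every $a\le m$ avoids $Z$. Suppose that $u\in\chi(m)$ and that $\alpha_u$ has two maximal elements $q,q'$. Then $a=m\setminus{\uparrow}q$ and $b=m\setminus{\uparrow}q'$ avoid $Z\cup\{u\}$, and so does $a\vee b$. Hence $\alpha_u\le a\vee b\le m$, which contradicts (C1). So the algorithm only meets elements $u$ for which $\alpha_u$ is empty or of the form ${\downarrow}q_u$.

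For each $u$ of the second kind and each $q\ge q_u$, draw an arc $h_u\to q$ of length $c_u$. Let $T(q)$ be the sum of the dual values when $q$ leaves $m$, and put $T(s)=0$. Each step chooses $u\in\chi(m)$ with the least value $T(h_u)+c_u$. The algorithm then stops if $\alpha_u=\emptyset$, and deletes ${\uparrow}q_u$ from $m$ otherwise. This is Dijkstra's algorithm, so $T(q)$ is the distance from $s$ to $q$ for every deleted $q$.

In the first round, find a shortest path to every reachable node by applying Lemma 5.1 to the layered digraph of the Bellman–Ford recursion. For this purpose, negate the lengths and add $1+\sum_uc_u$ to each. Given the outcomes, the distances are known linear functions of $c$. In the second round, compare the numbers $\operatorname{dist}(s,h_u)+c_u$ pairwise. This determines a run of Frank's algorithm and hence an optimal solution. ◇

We conclude with the other half of the question raised in [5].

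**Theorem 6.1** *For the constraints of any program $(\mathrm P)$ or $(\mathrm P^+)$ with $n$ variables, there is a system of type $(\mathrm Q^+)$ with increasing $p$ and at most $2n$ variables such that, whenever the given program has an optimum, one can be read off from a single optimal solution of $(\mathrm Q^+)$. The translations of weights and solutions act coordinate by coordinate.*

*Proof.* Consider $(\mathrm P)$ first, and put $z_u=(n+1)^{|{\downarrow}q_u|}$. Let $q$ be maximal in $a$. By Lemma 2.1, passing from $a\setminus q$ to $a$ adds the nonempty set $U_q$ to the representing set and removes only elements $u$ with $q_u<q$. So $z(a)>z(a\setminus q)$.

For large $M$, the function $p(a)=Mz(a)-r(a)$ is therefore nonnegative, increasing and supermodular. Choose $M$ also so large that every nonempty face of the feasible region of $(\mathrm P)$ contains a point $x\le Mz$. If $(\mathrm P)$ has an optimum, then $c\ge0$ by duality. The substitution $x=Mz-x'$ then turns every optimal solution $x'$ of $(\mathrm Q^+)$ into an optimal solution of $(\mathrm P)$.

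It remains to reduce $(\mathrm P^+)$ to a program of type $(\mathrm P)$ on $P\cup U$. Extend the order of $P$ to $P\cup U$ by
$$q\prec u\iff q\le q_u,\qquad u\prec q\iff q\in K_u,\qquad u\prec u'\iff q_{u'}\in K_u .$$
Take the pseudolattice of all ideals of $P\cup U$, and put $a_I=I\cap P$ and $r'(I)=r(a_I)$. By Lemma 2.1,
$$u\in U\text{ is maximal in }I\quad\Longrightarrow\quad u\in\chi(a_I). \tag{8}$$

We claim that $a_{I\wedge J}\le a_I\wedge a_J$. Let $g$ belong to the set (1), say $g$ is maximal in $I$ and lies in $J$. Put $u=g$ if $g\in U$, and choose $u\in U_g$ otherwise. Then $u\in\chi(a_I)$ and $q_u\in a_J$. Now either $u\in\chi(a_J)$, or $a_J$ meets $K_u$ and $u\notin\chi(a_I\vee a_J)$. In both cases, modularity gives $u\in\chi(a_I\wedge a_J)$, and so $q_u\in a_I\wedge a_J$. The elements $q\in P$ with $q\preceq g$ form the set ${\downarrow}q_u$, and the claim follows. Since $r$ is increasing and $a_{I\vee J}=a_I\vee a_J$, the function $r'$ is submodular.

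By (8), a feasible solution of $(\mathrm P^+)$, extended by zeros on $P$, is feasible for the program $(\mathrm P)$ of $r'$. Conversely, let $x'$ be feasible for that program and let $a\in L$. The set $\{u\in\chi(a)\mid x'_u>0\}$ is an antichain, and it generates an ideal $I$ with $a_I\le a$. Hence
$$\sum_{u\in\chi(a)}\max\{x'_u,0\}\le r(a_I)\le r(a).$$

So let $x'$ be optimal for the weights $\max\{c_u,0\}$ on $U$ and $0$ on $P$. Put $x_u=\max\{x'_u,0\}$ if $c_u\ge0$, and $x_u=0$ otherwise. Then $x$ is optimal for $(\mathrm P^+)$. Finally, $|P\cup U|\le2n$ by Lemma 2.1. ◇
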